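# Linear Query Lower Bounds for Approximating a Single Component of the Solution to a Linear System in $\ell_p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ solve $x=Gx+z$, where $G$ is an $n\times n$ matrix with at most $d$ nonzero entries per row and $\|G\|_2$ is bounded away from 1. Ozdaglar, Shah and Yu showed that one component $x_i$ can be estimated to within $\epsilon\|x\|_2$ at a cost independent of $n$. We prove that replacing $\|x\|_2$ by $\|x\|_p$, for any $p>2$, raises the worst-case cost from constant to linear.

For every $p>2$, every $\epsilon<1$ and every sufficiently large constant $d$, a randomized algorithm must read $n/d^3$ rows of $G$. This holds even when $I-G$ is symmetric positive definite with condition number close to 1, and when $z$ and the absolute values of all entries of $G$ are known in advance. The previous lower bound was $n^{\Omega(1/d^2)}$, for $p=\infty$.

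For any $\eta>0$, and for suitable constant accuracy and condition number, a linear bound also holds with three nonzero entries per row and $\|G\|_\infty\le1+\eta$. Each of the conditions $p>2$, $d\ge3$ and $\eta>0$ is necessary. The main tool is a Fourier inequality for decision trees along the paths of a graph of large girth, which loses only a constant factor per step of the path.

## 1 Introduction

Suppose that you run one shop in a very large market. A few other shops affect your sales directly, some for the better and some for the worse, and each of them is affected by a few more. In a linear model, the equilibrium activity is a signed version of Bonacich centrality: the solution to $x=Gx+\mathbf 1$, where $G$ holds the interaction weights. You want to know your own coordinate to within ten percent. The interactions are weak and the system is very well conditioned. How much of the market must you survey?

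Ozdaglar, Shah and Yu [1] asked whether one coordinate can be obtained more cheaply than the whole solution. Their residual algorithm has a cost that does not depend on $n$, and its error is $\epsilon\|x\|_2$. This is informative when a few coordinates carry most of the solution. When all coordinates have similar size, as in our market, the error is about $\epsilon\sqrt n$ times the quantity being estimated. The guarantee one would like is $\epsilon\|x\|_\infty$, or at least $\epsilon\|x\|_p$ for some $p>2$.

Andoni, Krauthgamer and Pogrow [2] achieved $\epsilon\|x\|_\infty$ in polylogarithmic time for well-conditioned symmetric diagonally dominant systems. For general positive definite systems they showed that a small power of $n$ is necessary. This left open whether every sparse, well-conditioned system admits some asymptotic saving over reading the entire input. We show that it does not.

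### 1.1 Problem Statement and Notation

The input is an index $i$, a vector $z\in\mathbb R^n$, and a matrix $G\in\mathbb R^{n\times n}$ with $\|G\|_2<1$. Let $x$ solve $x=Gx+z$. We call $\hat x_i$ an *$(\epsilon,p)$-estimate* if
$$|\hat x_i-x_i|\le\epsilon\|x\|_p .$$
The requirement becomes stronger as $p$ grows. It is trivial for $\epsilon\ge1$.

| Symbol | Meaning |
|---|---|
| $d$ | bound on the number of nonzero entries in a row of $G$ |
| $\tilde G$ | the matrix of absolute values of the entries of $G$ |
| $\Vert G\Vert_2$, $\Vert G\Vert_\infty$ | spectral norm, largest absolute row sum |
| $\sigma$ | $1/2-1/p$ |
| $\mathbf 1$, $e_i$ | all-ones vector, standard basis vector |
| $\chi_J(a)$ | the product $\prod_{w\in J}a_w$ of a set of signs |
| $\hat T(J)$ | the Fourier coefficient $\mathbb E[T(a)\chi_J(a)]$, for uniform signs $a$ |

In asymptotic notation $n\to\infty$ while $d$, $p$, $\epsilon$ and the norm bounds stay fixed.

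### 1.2 Passing Between $Ax=b$ and $x=Gx+z$

All of our hard matrices $G$ are symmetric. If $\|G\|_2\le\lambda<1$, then $A=I-G$ is positive definite with condition number at most $(1+\lambda)/(1-\lambda)$. A row of $A$ determines the same row of $G$, and conversely. Our lower bounds therefore apply to positive definite systems $Ax=b$ with $b=z$.

### 1.3 Contributions and Summary of Results

**A linear lower bound.** Fix $p>2$, $\epsilon<1$ and $0<\alpha<\sigma/3$. For every large enough constant $d$, an $(\epsilon,p)$-estimate can require reading $n/d^3$ rows of a symmetric matrix with $\|G\|_2\le d^{-\alpha}$ (Theorem 5.1). In the hard instances $x_i$ is, with high probability, the largest coordinate in absolute value, and even its sign cannot be guessed. Since $n$ rows determine all of $x$, the bound is optimal up to a constant factor.

**The known algorithms stop at the right place.** Fix $p>2$ and $\eta>0$. For some constants $\epsilon>0$ and $\lambda<1$, a linear bound holds with $d=3$, $\|G\|_2\le\lambda$ and $\|G\|_\infty\le1+\eta$ (Theorem 5.6). The table compares this with the upper bounds, for symmetric $G$ with bounded $d$ and $\|G\|_2\le\lambda$.

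| Setting | Rows read | Source |
|---|---|---|
| $p\le2$ | $O(1)$ | [1] |
| $d\le2$ | $O(1)$ | algorithm of [1]; see Section 5.2 |
| $\Vert G\Vert_\infty\le1$ | $\mathrm{polylog}(n)$ | [2] |
| $\Vert\tilde G\Vert_2\le\lambda$ | $n^{1-\Omega(1)}$ | Theorem 6.1 |
| $p>2$, $d=3$, $\Vert\tilde G\Vert_2\le\Vert G\Vert_\infty\le1+\eta$ | $\Omega(n)$, for suitable $\epsilon,\lambda$ | Theorem 5.6 |

**Ranking.** In a bounded-degree network with signed weights, deciding which of two vertices has the larger Bonacich centrality can require $\Omega(n)$ queries. This is so even when all centralities lie in $[1/2,3/2]$ and the two in question differ by more than $1/2$ (Corollary 5.7).

**Technique.** We bound the Fourier weight that a decision tree can place on the paths of a graph in terms of the fraction of paths that it can read completely (Theorem 5.4). Adaptivity costs only a constant factor per step. This is what allows the sparsity and the condition number to be constants.

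### 1.4 Related Work

**Local algorithms.** Random walk estimators for one component go back to Ulam and von Neumann [3]. Residual methods are analyzed in [1], and the two approaches are combined in [4]. Sublinear solvers for symmetric diagonally dominant systems appear in [2], and were extended to asymmetric ones by Kwok, Wei and Yang [5]. Theorem 6.1 is a simple complement to our lower bounds. It combines the invariant of [1] with random rounding of the kind used in [6], [7].

**Lower bounds for linear systems.** The closest earlier result is Theorem 1.2 of [2]. It gives a positive definite matrix with $d=O(1)$ and condition number at most 3, for which error $\|x\|_\infty/5$ requires $n^{\Omega(1/d^2)}$ probes of $b$. There the matrix is known to the algorithm. No argument with a known matrix can give a linear bound, as we explain in Section 6.

Montanaro and Shao [8] prove classical lower bounds for entries of $f(A)$ that are exponential in the approximate degree of $f$, by a reduction from Forrelation. Dereziński, Epperly and Meyer [9] count matrix-vector products for the full solution, which is a different model.

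**Forrelation.** The $k$-fold Forrelation problem of Aaronson and Ambainis [10] alternates hidden sign matrices with dense orthogonal matrices of order $N$. Building on work of Tal [11], Bansal and Sinha [12] and Sherstov, Storozhenko and Wu [13] proved lower bounds $\tilde\Omega(N^{1-1/k})$ for problems of this type, with $k$ fixed.

For fixed $k$ and accuracy, these problems can be solved with $N^{1-\Omega(1)}$ queries [14]. Moreover, a dense matrix takes $\Omega(\log N)$ sparse steps to implement, and a system with constant condition number transmits a useful signal for only $O(\log N)$ steps. Embedding dense Forrelation therefore cannot be expected to give a linear bound.

**Relationship to our proof.** We borrow several ideas.

- The distribution of signs follows Tal [11] and Bansal and Sinha [12]. The use of Gaussian interpolation with integration by parts comes from [12].
- The passage from biased to uniform signs is from [15], and martingale proofs of Fourier bounds appear in [16].
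- Encoding a product of orthogonal matrices in a linear system is as in [17].
- Orthogonal non-backtracking matrices appear in the theory of quantum graphs [18]. The count of expander walks inside a small set goes back to [19].

The new ingredients are Theorem 5.4 and its use with a bounded-degree expander in place of the dense matrices. General Fourier bounds such as that of [13] are superpolynomial in $n$ at the levels we need, so they say nothing about our polynomially many paths.

## 2 Query Model

As in [1], the matrix and the vector are kept in shared storage, and we count accesses to it. A *query* names any index $u$ and returns $z_u$ together with the whole of row $u$ of $G$. Queries may be adaptive and randomized, and all other computation is free. Lower bounds in this model also bound the total number of accesses made by any collection of processors.

In Theorems 5.1 and 5.6, the index $i$, the vector $z$ and the matrix $\tilde G$ are fixed. Only the signs of the entries of $G$ are unknown. Preprocessing the graph, or having sampling access to $z$, therefore does not help.

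## 3 Construction Intuition

This section is informal, and the proofs do not rely on it.

The system is a chain of about $k$ layers, each of width $N$, followed by a tree that adds up the result at the root $i$. Consecutive layers are joined by an orthogonal matrix with $D$ entries $\pm D^{-1/2}$ per row, and every vertex of the chain carries a hidden sign. Thus $x_i$ is a sum, over $ND^k$ paths, of products of signs.

We bias each product toward a hidden value $s\in\{\pm1\}$, by $D^{-k/2}$ up to a constant factor per layer. Since $k$ is of order $\log_DN$, a constant factor per layer amounts to a small power of $N$ when $D$ is large. The biases add up, and $|x_i|$ is close to $N^{1/2}$. A layer of the chain has $\ell_p$ norm about $N^{1/p}$. For $p>2$, the root therefore dominates the solution.

An algorithm that has seen $P$ complete paths should have a signal-to-noise ratio of about $\sqrt P\,D^{-k/2}$. If the layers are wired along a Ramanujan graph, any small constant fraction of the vertices contains only about $ND^{k/2}$ paths. The ratio is then about $\sqrt N D^{-k/4}$, which vanishes once $k$ exceeds $2\log_DN$.

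Two things must be proved. The first is that only complete paths carry information about $s$, and this follows from an exact interpolation identity. The second is that an algorithm gains little by choosing its paths after seeing some of the signs. This is Theorem 5.4.

## 4 Hard Instances

### 4.1 Parameters

Fix $2<p<\infty$, $0<\epsilon<1$ and $0<\alpha<\sigma/3$. Choose $\alpha_1$ and $\zeta\in(0,1/2]$ with
$$\alpha<\alpha_1,\qquad (3+\zeta)\alpha_1<\sigma .$$
Let $d$ be large in terms of these constants. Choose a prime $D\equiv1\pmod 4$ with $d/4\le D\le(d-1)/2$.

We use the graphs of Lubotzky, Phillips and Sarnak [20]. For every large prime $D'\equiv1\pmod{4D}$, there is a $(D+1)$-regular graph $\mathcal X$ on $D'(D'^2-1)/2$ vertices with the following properties.

- Apart from the simple eigenvalue $D+1$, all adjacency eigenvalues have absolute value at most $2\sqrt D$.
- The girth is at least $2\log_DD'$.

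Let $\mathcal V$ be the vertex set, and let $N=(D+1)|\mathcal V|$ be the number of arcs, that is, directed edges. For large $D'$ the girth is at least $\frac12\log_DN$. Put
$$k=\lceil(2+\zeta)\log_DN\rceil,\qquad h=\lfloor\log_DN\rfloor,\qquad L=h+k+1,\qquad\gamma=D^{-\alpha_1}.$$
By the prime number theorem in arithmetic progressions, for every large $n$ we can choose $D'$ so that $n/2\le(k+3)N\le n$.

For large $N$ we have $k\le3\log_DN$. Hence, for any $C\ge1$,
$$C^k\le N^{3\ln C/\ln D}.\tag{1}$$
If $C$ does not depend on $D$, this exponent can be made as small as we like by increasing $d$.

### 4.2 A Sparse Orthogonal Matrix

Paley's construction [21] gives a matrix $\mathsf C$ of order $D+1$ with zero diagonal, entries $\pm1$ elsewhere, and $\mathsf C\mathsf C^T=DI$. Define a matrix $W$ indexed by arcs as follows. At each vertex, order the neighbors. This orders both the incoming and the outgoing arcs. Place $\mathsf C/\sqrt D$ in the block whose rows are the incoming arcs and whose columns are the outgoing arcs. All other entries are zero.

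The matrix $W$ is orthogonal. Say that an arc $v$ *follows* $u$ if it starts where $u$ ends and is not the reverse of $u$. Then $W_{uv}=\pm D^{-1/2}$ if $v$ follows $u$, and $W_{uv}=0$ otherwise.

The hidden variables are signs $a_j(u)$, one for each $j\in\{0,\dots,k\}$ and each arc $u$. Write $\Sigma_j=\operatorname{diag}(a_j)$. A *path* is a set of variables $\{(0,u_0),\dots,(k,u_k)\}$ in which each $u_j$ follows $u_{j-1}$. The family $\mathcal P$ of all paths has $ND^k$ members.

### 4.3 The Linear System

The coordinates form layers $0,\dots,L$. Layers $0,\dots,h$ are the levels of a complete $D$-ary tree with root $i$. Each later layer is indexed by the $N$ arcs. We identify the $D^h$ leaves with a fixed set of arcs. Define a map $Q_t$ from layer $t$ to layer $t-1$:

- For $1\le t\le h$, $Q_t$ gives each parent $D^{-1/2}$ times the sum of its children.
- $Q_{h+1}$ applies $\Sigma_0$ and keeps the $D^h$ coordinates that are leaves.
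- For $1\le j\le k$, $Q_{h+1+j}=W\Sigma_j$.

Each $Q_t$ has orthonormal rows. Let $B$ be the block matrix with $Q_t$ in position $(t-1,t)$ and zeros elsewhere. Let $\mathbf 1_L$ be the indicator vector of layer $L$. Set
$$G=I-\frac{(I-\gamma B)^T(I-\gamma B)}{1+\gamma^2}=\frac{\gamma(B+B^T)+\gamma^2(I-B^TB)}{1+\gamma^2},\qquad z=\frac{\mathbf 1_L}{1+\gamma^2}.\tag{2}$$
There are at most $(k+3)N$ coordinates. We pad $G$ and $z$ with zeros to dimension $n$.

Since $\|B\|_2\le1$, the symmetric matrix $G$ satisfies
$$\|G\|_2\le\frac{2\gamma}{1+\gamma^2},\tag{3}$$
which is at most $d^{-\alpha}$ for large $d$. A row of $G$ has at most $2D+1\le d$ nonzero entries and depends on at most $D+1$ hidden signs. The matrix $\tilde G$ does not depend on the signs.

Because $B^T\mathbf 1_L=0$, the equation $x=Gx+z$ is equivalent to $(I-\gamma B)x=\mathbf 1_L$. The layers of the solution are therefore
$$x^{(L)}=\mathbf 1,\qquad x^{(t-1)}=\gamma Q_tx^{(t)}.\tag{4}$$

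### 4.4 The Distribution of the Signs

Let $X_1,\dots,X_k$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $Y_j=W^TX_j$ and $\varphi(t)=\frac12\sin t$. Given these vectors, draw independent signs $\xi_j(u)$ and $\xi'_j(u)$ with means $\varphi(X_j(u))$ and $\varphi(Y_j(u))$. For $s\in\{\pm1\}$, let $\mathbb P_s$ be the law of
$$a_0(u)=s\,\xi_1(u),\qquad a_j(u)=\xi'_j(u)\,\xi_{j+1}(u)\quad(0<j<k),\qquad a_k(u)=\xi'_k(u).$$
The hard distribution picks $s$ uniformly and then draws the signs from $\mathbb P_s$.

## 5 Lower Bound Analysis

**Theorem 5.1.** *Let $2<p\le\infty$, $0<\epsilon<1$ and $0<\alpha<\frac16-\frac1{3p}$. For every sufficiently large $d$, and then for every sufficiently large $n$, there is a distribution on $n$-dimensional systems $x=Gx+z$ with the following properties.*

1. *$G$ is symmetric, has at most $d$ nonzero entries per row, and satisfies $\|G\|_2\le d^{-\alpha}$.*
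2. *The index $i$, the vector $z$ and the matrix $\tilde G$ are fixed.*
3. *Every randomized algorithm that makes at most $n/d^3$ queries returns an $(\epsilon,p)$-estimate with probability at most $1/2+o(1)$.*

The range of $\alpha$ is optimal up to a factor of 3. Indeed, $\|x\|_2\le n^\sigma\|x\|_p$, so the algorithm of [1] with tolerance $\epsilon n^{-\sigma}$ gives an $(\epsilon,p)$-estimate. It makes $O(n^{\sigma/\alpha})$ queries, which is sublinear when $\alpha>\sigma$.

The theorem follows from two lemmas about the construction of Section 4. Both assume that $d$ is sufficiently large. They are proved in Sections 10 and 9.

**Lemma 5.2 (The root dominates).** *There is a deterministic number $\Gamma\to\infty$ such that, under $\mathbb P_s$ and with probability $1-o(1)$,*
$$x_i=(s+o(1))\Gamma\qquad\text{and}\qquad s\,x_i>\epsilon\|x\|_p .$$

**Lemma 5.3 (The sign is hidden).** *Let $T$ be a decision tree with outputs $\pm1$ that reads at most $kN/D^2$ hidden signs. Then $|\mathbb E_1T-\mathbb E_{-1}T|=O(N^{-\zeta/16})$.*

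*Proof of Theorem 5.1.* If $p=\infty$, replace it by a finite $p$ that still satisfies the hypothesis on $\alpha$. This only makes the estimation problem easier. Properties 1 and 2 were checked in Section 4.3.

For Property 3, it suffices by averaging to consider deterministic algorithms. Let $T$ be the sign of the output, with zero counted as positive. Since $n\le4kN$ and $d\ge2D$, the function $T$ is computed by a decision tree of depth at most $(D+1)n/d^3\le kN/D^2$. By Lemma 5.3,
$$\mathbb P(T=s)=\tfrac12+\tfrac14(\mathbb E_1T-\mathbb E_{-1}T)=\tfrac12+o(1).$$
On the event of Lemma 5.2, every $(\epsilon,p)$-estimate has sign $s$. ∎

### 5.1 Counting Paths

Consider variables arranged in layers $0,\dots,k$, and a family $\mathcal P$ of sets that each contain one variable from every layer. Call the family *$R$-rigid* if $\{0,\dots,k\}$ can be partitioned into $R$ intervals with the following property. Whenever two members agree in two layers of the same interval, they agree in all layers between those two.

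**Theorem 5.4.** *Let $\mathcal P$ be $R$-rigid, and suppose that every set of at most $q$ variables contains at most $\delta|\mathcal P|$ members of $\mathcal P$. Let $0<\beta<1$ and $C_\beta=1+\frac{2}{\beta(1-\beta)}$. Then every decision tree $T$ of depth at most $q$ with outputs in $[-1,1]$ satisfies*
$$\sum_{\pi\in\mathcal P}|\hat T(\pi)|\le(1+2RC_\beta)^{(k+1)/2}\,|\mathcal P|^{1/2}\,\delta^{\beta/2}.$$

For a nonadaptive algorithm, Parseval's identity gives the bound $(\delta|\mathcal P|)^{1/2}$. The theorem says that adaptivity costs a constant factor per layer, together with an arbitrarily small loss in the exponent of $\delta$. The constant does not depend on the width of the layers or on the degree. The proof is in Section 8. We now check the hypotheses for our paths.

**Lemma 5.5.** *The family of paths in Section 4.2 is 12-rigid. Every set $S$ of at most $kN/D^2$ variables contains at most $(3/\sqrt D)^k|\mathcal P|$ paths.*

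*Proof.* Split $\{0,\dots,k\}$ into 12 intervals of diameter at most $k/12\le\frac14\log_DN$. Suppose two paths agree in layers $j<j'$ of one interval. Their arcs strictly between these layers form two non-backtracking walks with the same endpoints. The total length of the two walks is less than the girth, so their union has no cycle. Hence the walks coincide.

Let $\mathcal V_j$ be the set of starting vertices of the arcs $u$ with $(j,u)\in S$. Let $\Pi_j$ be the coordinate projection onto $\mathcal V_j$, and let $\mathsf A$ be the adjacency matrix of $\mathcal X$. A path is determined by the starting vertices of its arcs, together with one of $D$ choices for its last arc. The number of paths in $S$ is therefore at most
$$D\,\mathbf 1^T\Pi_0\mathsf A\Pi_1\cdots\mathsf A\Pi_k\mathbf 1\le N\prod_{j=1}^k\|\Pi_{j-1}\mathsf A\Pi_j\|_2 .$$
Separating the top eigenvector gives
$$\|\Pi_{j-1}\mathsf A\Pi_j\|_2\le2\sqrt D+(D+1)\frac{\sqrt{|\mathcal V_{j-1}||\mathcal V_j|}}{|\mathcal V|}.$$
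Summed over $j$, the second terms contribute at most $(D+1)^2|S|/N\le k\sqrt D$. By the inequality of arithmetic and geometric means, the product is at most $(3\sqrt D)^k$. Now divide by $|\mathcal P|=ND^k$. ∎

### 5.2 Nearly Diagonally Dominant Systems

**Theorem 5.6.** *Let $2<p\le\infty$ and $\eta>0$. There are constants $\lambda<1$, $\epsilon>0$ and $c>0$ such that, for every sufficiently large $n$, there is a distribution on $n$-dimensional systems with the following properties.*

1. *$G$ is symmetric, has at most three nonzero entries per row, and satisfies $\|G\|_2\le\lambda$ and $\|G\|_\infty\le1+\eta$.*
2. *The index $i$, the vector $z$ and the matrix $\tilde G$ are fixed.*
3. *Every randomized algorithm that makes at most $cn$ queries returns an $(\epsilon,p)$-estimate with probability at most $1/2+o(1)$.*

The proof is in Section 11. None of the three thresholds can be improved.

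- For $p\le2$, the algorithm of [1] makes $O(1)$ queries.
- For $\eta=0$, the matrix $I-G$ is symmetric diagonally dominant, and polylogarithmically many queries suffice [2].
- With two nonzero entries per row, at most $2t+1$ vertices lie within distance $t$ of $i$. Truncating the Neumann series after $t$ terms leaves the error $|e_i^TG^tx|\le\sqrt{2t+1}\,\lambda^t\|x\|_\infty$. So $O(1)$ queries suffice.

### 5.3 Comparing Centralities

The solutions above have one very large coordinate. A change of variables moves the difficulty to systems in which all coordinates are comparable.

**Corollary 5.7.** *There are constants $d'$ and $c>0$ with the following property. For every large $n$ there is a distribution on symmetric $2n\times2n$ matrices $H$, with at most $d'$ nonzero entries per row and $\|H\|_2\le1/2$, and there are two fixed indices, such that:*

1. *With probability $1-o(1)$, all coordinates of $(I-H)^{-1}\mathbf 1$ lie in $[1/2,3/2]$, one of the two fixed coordinates exceeds $5/4$, and the other is below $3/4$.*
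2. *An algorithm that makes at most $cn$ queries identifies the larger of the two with probability at most $1/2+o(1)$.*

*The entries of $H$, including its diagonal entries, may have either sign.*

*Proof.* Take the instance of Section 4 with $p=4$, $\epsilon=0.9$, and $d$ so large that $\|G\|_2\le1/4$. Put $w=x/(3\Gamma)$, $V=\operatorname{diag}(z)/(3\Gamma)$ and $K=G-V^2$. Let
$$H=\frac12\begin{pmatrix}K&-K\\-K&K\end{pmatrix}+\begin{pmatrix}V&0\\0&-V\end{pmatrix}.$$
Since $\|V\|_2\to0$, we have $\|H\|_2\le1/2$ for large $n$. Using $w=Gw+V\mathbf 1$, substitution shows that
$$(I-H)^{-1}\mathbf 1=\begin{pmatrix}\mathbf 1+Vw+w\\ \mathbf 1+Vw-w\end{pmatrix}.$$
On the event of Lemma 5.2, $\|w\|_\infty\le0.4$, and the two copies of $i$ have values $1\pm s/3+o(1)$. Comparing them reveals $s$. Each row of $H$ is determined by one row of $G$, so Lemma 5.3 applies as in the proof of Theorem 5.1. ∎

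## 6 Asynchronous Analysis

The asynchronous algorithm of [1] converges in every fair update order when the spectral radius of $\tilde G$ is less than 1. This is the classical condition of Chazan and Miranker [22]. For symmetric $G$ it reads $\|\tilde G\|_2<1$. The instances of Theorem 5.6 miss it by an arbitrarily small margin, since they have $\|\tilde G\|_2\le1+\eta$. We show that meeting it with any fixed margin gives a sublinear algorithm.

Fix a threshold $\theta>0$. Start with $r=e_i$ and $\hat x_i=0$. While $r\ne0$, choose any $u$ with $r_u\ne0$ and perform the following task atomically.

1. If $|r_u|\ge\theta$, let $v=r_u$. Otherwise let $v=\theta\operatorname{sgn}(r_u)$ with probability $|r_u|/\theta$, and let $v=0$ with the remaining probability.
2. Set $r_u$ to zero.
3. If $v\ne0$, query $u$, add $vz_u$ to $\hat x_i$, and add $vG^Te_u$ to $r$.

The choice of $u$ may depend on the entire past.

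**Theorem 6.1.** *Suppose that $G$ has at most $d$ nonzero entries per row and $\|\tilde G\|_2\le\lambda<1$. Let $0<\nu\le1/2$ satisfy $\lambda d^\nu<1$. Put $\bar\ell=n^{1/2-\nu}/(1-\lambda d^\nu)$ and $\theta=\epsilon^2/(10\bar\ell)$. For every order of tasks, the algorithm terminates almost surely and makes $O(n^{1-2\nu}/\epsilon^2)$ queries in expectation. It returns an $(\epsilon,\infty)$-estimate with probability at least $9/10$.*

*Proof.* Let $\ell=(I-\tilde G)^{-1}\mathbf 1$. Row $i$ of $\tilde G^t$ has at most $\min(d^t,n)$ nonzero entries and Euclidean norm at most $\lambda^t$. Hence
$$\ell_i\le\sum_{t\ge0}\lambda^t\min(d^t,n)^{1/2}\le\sum_{t\ge0}(\lambda d^\nu)^tn^{1/2-\nu}=\bar\ell.\tag{5}$$
A task changes the potential $\sum_w|r_w|\ell_w$ by at most $-|r_u|\ell_u+|v|(\ell_u-1)$. The conditional mean of this bound is $-|r_u|$. So the expected sum of $|r_u|$ over all tasks is at most $\bar\ell$, and the same holds for $|v|$.

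Every query has $|v|\ge\theta$, so the expected number of queries is at most $\bar\ell/\theta$. Each query creates at most $d$ nonzero residuals, and each task clears one. The algorithm therefore terminates almost surely.

The quantity $\hat x_i+r^Tx$ starts at $x_i$, and a task changes it by $(v-r_u)x_u$. This change has conditional mean zero and conditional variance at most $\theta|r_u|\|x\|_\infty^2$. At termination, $\mathbb E(\hat x_i-x_i)^2\le\theta\bar\ell\|x\|_\infty^2$. Chebyshev's inequality completes the proof. ∎

The computation in (5) also shows why the matrix must be hidden in Theorem 5.1. If only $\|G\|_2\le\lambda$, the same argument bounds the $\ell_1$ norm of row $i$ of $(I-G)^{-1}$ by $\bar\ell$. An algorithm that knows $G$ can sample indices in proportion to the absolute values in that row. Since $\|z\|_\infty\le(1+\sqrt d)\|x\|_\infty$, it needs only $O(n^{1-2\nu})$ entries of $z$.

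## 7 Future Directions

For $\|G\|_2=d^{-\alpha}$ and large $d$, we have shown that the cost is linear when $\alpha<\sigma/3$, while the algorithm of [1] is sublinear when $\alpha>\sigma$. We have not located the transition between these values. We have also made no attempt to optimize the fraction $d^{-3}$.

Theorem 5.4 uses nothing about linear systems. It may give linear lower bounds for other problems on sparse graphs in which information travels along paths, such as recovering the relative label of two vertices from noisy edge measurements.

## 8 Proof of Theorem 5.4

We may assume that $q$ is an integer, no larger than the number of variables, and that $T$ makes exactly $q$ distinct queries on every input. Run $T$ on uniform signs. Let $S_t$ be the set of the first $t$ variables read, let $\mathcal F_t$ be generated by the first $t$ answers, and let $S=S_q$.

We begin with a weighted martingale inequality.

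**Lemma 8.1.** *Let $Z_t\ge0$ and $F_t$ be martingales for $(\mathcal F_t)$, with $F_0=0$. For every stopping time $\tau\le q$,*
$$\mathbb E\big[Z_\tau^\beta F_\tau^2\big]\le C_\beta\,\mathbb E\sum_{t=1}^qZ_{t-1}^\beta(F_t-F_{t-1})^2 .$$

*Proof.* Write $Z=Z_{t-1}$ and $F=F_{t-1}$. Given $\mathcal F_{t-1}$, the pair $(Z_t,F_t)$ takes two values $(Z(1\pm g),F\pm\Delta)$ with equal probability, where $|g|\le1$. Put
$$b_\pm=\tfrac12\big[(1+g)^\beta\pm(1-g)^\beta\big].$$
The binomial coefficients $\binom{\beta}{2j}$ are negative for $j\ge1$, so $b_+\le1-\beta(1-\beta)g^2/2$. Also $|b_-|\le|g|$, because $(1+|g|)^\beta\le1+|g|$ and $(1-|g|)^\beta\ge1-|g|$. Therefore
$$2b_-F\Delta\le\tfrac{\beta(1-\beta)}2g^2F^2+\tfrac2{\beta(1-\beta)}\Delta^2 ,$$
and
$$\mathbb E\big[Z_t^\beta F_t^2\mid\mathcal F_{t-1}\big]=Z^\beta\big[b_+(F^2+\Delta^2)+2b_-F\Delta\big]\le Z^\beta(F^2+C_\beta\Delta^2).$$
Thus $Z_t^\beta F_t^2-C_\beta\sum_{l\le t}Z_{l-1}^\beta(F_l-F_{l-1})^2$ is a supermartingale that starts at zero. Apply optional stopping. ∎

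Choose $c_\pi\in\{\pm1\}$ with $c_\pi\hat T(\pi)=|\hat T(\pi)|$. Let $J$ be a set of variables contained in some member of $\mathcal P$. Write $\operatorname{cl}(J)$ for the intersection of all members that contain $J$. Define the martingale
$$F^J_t=\mathbb E\Big[\sum_{\pi\supseteq J}c_\pi\chi_{\pi\setminus J}\,\Big|\,\mathcal F_t\Big]=\sum_{\pi\supseteq J}c_\pi\chi_{\pi\setminus J}\,\mathbb I(\pi\setminus J\subseteq S_t).$$
For $J\subseteq\pi$, define weights by $\omega(\pi,\pi)=1$ and, when $J\ne\pi$,
$$\omega(J,\pi)=C_\beta\sum_{w\in\pi\setminus J}\omega\big(\operatorname{cl}(J\cup\{w\}),\pi\big).\tag{6}$$

**Lemma 8.2.** *For every such $J$, every event $\mathcal E\in\mathcal F_q$ and every stopping time $\tau\le q$,*
$$\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal F_\tau)^\beta(F^J_\tau)^2\big]\le\sum_{\pi\supseteq J}\omega(J,\pi)\,\mathbb P\big(\mathcal E\cap\{\pi\setminus J\subseteq S\}\big)^\beta .$$

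*Proof.* We use downward induction on $|J|$. If $|J|=k+1$, then $J\in\mathcal P$ and $F^J_t=\pm1$. The claim is then Jensen's inequality.

Now let $|J|\le k$, so that $F_0^J=0$. The martingale $F^J$ changes only when $T$ reads a variable $w\notin J$ such that $J\cup\{w\}$ lies in some member of $\mathcal P$. For each such $w$, define:

- $J_w=\operatorname{cl}(J\cup\{w\})$;
- $\tau_w$, the number of queries made before $w$ is read, or $q$ if it is never read;
- $\mathcal R_w$, the event that $w$ is read and all other variables of $J_w\setminus J$ are read before it.

The next query is determined by the past answers. So $\tau_w$ is a stopping time, and $\mathcal R_w\in\mathcal F_{\tau_w}$.

The members that contain $J\cup\{w\}$ are exactly those that contain $J_w$. The increment of $F^J$ upon reading $w$ is therefore
$$\mathbb I(\mathcal R_w)\,\chi_{J_w\setminus J}\,F^{J_w}_{\tau_w}.$$
Apply Lemma 8.1 with $Z_t=\mathbb P(\mathcal E\mid\mathcal F_t)$. Since $\mathbb I(\mathcal R_w)Z_{\tau_w}^\beta=\mathbb P(\mathcal E\cap\mathcal R_w\mid\mathcal F_{\tau_w})^\beta$, the left side of the claim is at most
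$$C_\beta\sum_w\mathbb E\big[\mathbb P(\mathcal E\cap\mathcal R_w\mid\mathcal F_{\tau_w})^\beta(F^{J_w}_{\tau_w})^2\big].$$
By induction, this is at most
$$C_\beta\sum_w\sum_{\pi\supseteq J_w}\omega(J_w,\pi)\,\mathbb P\big(\mathcal E\cap\mathcal R_w\cap\{\pi\setminus J_w\subseteq S\}\big)^\beta .$$
The events $\mathcal R_w$ and $\{\pi\setminus J_w\subseteq S\}$ together imply $\pi\setminus J\subseteq S$. Exchange the two sums and use (6). ∎

Without rigidity, the weights could grow like $k!$. Rigidity reduces this to a single exponential.

**Lemma 8.3.** *For every $\pi\in\mathcal P$, $\omega(\emptyset,\pi)\le(1+2RC_\beta)^{k+1}$.*

*Proof.* Unrolling (6) expresses $\omega(\emptyset,\pi)$ as the sum of $C_\beta^m$ over the sequences $w_1,\dots,w_m$ that satisfy
$$J_0=\emptyset,\qquad w_l\in\pi\setminus J_{l-1},\qquad J_l=\operatorname{cl}(J_{l-1}\cup\{w_l\}),\qquad J_m=\pi .$$
Identify the elements of $\pi$ with their layers. If two of $w_1,\dots,w_{l-1}$ lie in the same interval, rigidity puts every element of $\pi$ between them in $J_{l-1}$. Hence $w_l$ is the smallest or the largest of those among $w_1,\dots,w_l$ that lie in its interval.

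Record the set $\{w_1,\dots,w_m\}$. For each $l$, also record the interval of $w_l$ and whether it is the smallest or the largest. These data determine $w_m$, then $w_{m-1}$, and so on. There are thus at most $\binom{k+1}m(2R)^m$ sequences of length $m$. Summing over $m$ gives the bound. ∎

*Proof of Theorem 5.4.* The output of $T$ is $\mathcal F_q$-measurable and bounded by 1, so
$$\sum_\pi|\hat T(\pi)|=\mathbb E\big[T\,F_q^\emptyset\big]\le\big(\mathbb E(F_q^\emptyset)^2\big)^{1/2}.$$
Apply Lemma 8.2 with $J=\emptyset$, $\tau=q$ and $\mathcal E$ the whole space. By Lemma 8.3 and the concavity of $t\mapsto t^\beta$,
$$\mathbb E(F_q^\emptyset)^2\le(1+2RC_\beta)^{k+1}\sum_\pi\mathbb P(\pi\subseteq S)^\beta\le(1+2RC_\beta)^{k+1}|\mathcal P|\,\delta^\beta .$$
The last step uses $\sum_\pi\mathbb P(\pi\subseteq S)\le\delta|\mathcal P|$. ∎

## 9 Proof of Lemma 5.3

Identify $T$ with its multilinear extension. Write $\partial_{j,u}$ for the derivative in the variable $(j,u)$, and $\partial_\pi$ for the mixed derivative in all variables of $\pi$. For $s\in[-1,1]$, define a random vector $m$ by
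$$m_0(u)=s\,\varphi(X_1(u)),\qquad m_j(u)=\varphi(Y_j(u))\,\varphi(X_{j+1}(u))\quad(1\le j\le k),$$
with the convention $\varphi(X_{k+1}(u))=1$. All entries of $m$ lie in $[-1/2,1/2]$.

Let $f(s)=\mathbb E\,T(m)$. For $s=\pm1$, the hidden signs are independent given the Gaussians, with means $m$. Hence $f(\pm1)=\mathbb E_{\pm1}T$.

**Step 1: the derivative is a sum over paths.** Let
$$\psi(t)=\exp(t^2/2)\int_t^\infty\varphi(r)\exp(-r^2/2)\,dr .$$
Since $\varphi$ is odd, $\psi$ is even. Since $|\varphi(r)|\le|r|/2$, we have $|\psi|\le1/2$. Let $X$ be a standard Gaussian, and let $\Psi$ be smooth and bounded with bounded derivative. Integration by parts gives
$$\mathbb E[\varphi(X)\Psi(X)]=\mathbb E[\psi(X)\Psi'(X)].\tag{7}$$
We claim that for every $j\in\{0,\dots,k\}$,
$$f'(s)=\sum_{u_0,\dots,u_j}\mathbb E\Big[\Big(\prod_{l=1}^jW_{u_{l-1}u_l}\,\psi(X_l(u_{l-1}))\,\varphi'(Y_l(u_l))\Big)\,\varphi(X_{j+1}(u_j))\,\partial_{0,u_0}\cdots\partial_{j,u_j}T(m)\Big].\tag{8}$$
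For $j=0$ this is the chain rule.

Suppose that (8) holds for some $j<k$. In each summand, apply (7) to the variable $X_{j+1}(u_j)$, with all other coordinates of $X_1,\dots,X_k$ fixed. The product over $l$ does not involve this variable. The variable enters $m$ only through $m_j(u_j)$ and through $Y_{j+1}$. By multilinearity, $\Psi=\partial_{0,u_0}\cdots\partial_{j,u_j}T(m)$ does not depend on $m_j(u_j)$. Therefore
$$\frac{\partial\Psi}{\partial X_{j+1}(u_j)}=\sum_{v}W_{u_jv}\,\varphi'(Y_{j+1}(v))\,\varphi(X_{j+2}(v))\,\partial_{0,u_0}\cdots\partial_{j,u_j}\partial_{j+1,v}T(m).$$
This proves (8) for $j+1$.

At $j=k$, only paths contribute to (8). Since $|\psi|$ and $|\varphi'|$ are at most $1/2$,
$$|f'(s)|\le(4\sqrt D)^{-k}\;\mathbb E\sum_{\pi\in\mathcal P}|\partial_\pi T(m)|.\tag{9}$$

**Step 2: removing the bias.** Fix $m$. Independently for each variable $w$, leave it free with probability $1/2$, and otherwise fix it to a random sign with mean $2m_w$. Let $T^*$ be the restricted tree, whose depth is at most that of $T$. By multilinearity, $\mathbb E\,T^*(a)=T(m+a/2)$ for every $a$. Comparing the coefficients of $\chi_\pi$ gives
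$$\partial_\pi T(m)=2^{k+1}\,\mathbb E\,\widehat{T^*}(\pi).\tag{10}$$

**Step 3: the Fourier bound.** Let $\beta=(2+\zeta/2)/(2+\zeta)$ and $\Lambda=1+24C_\beta$. Neither depends on $D$. Apply Theorem 5.4 and Lemma 5.5 to each $T^*$. Substitute the result into (10) and (9), and integrate over $s\in[-1,1]$:
$$|f(1)-f(-1)|\le2\,(4\sqrt D)^{-k}\,2^{k+1}\Lambda^{(k+1)/2}(ND^k)^{1/2}\Big(\frac3{\sqrt D}\Big)^{\beta k/2}\le4\,\Lambda^{(k+1)/2}N^{1/2}D^{-\beta k/4}.$$
By the choice of $k$ and $\beta$, we have $D^{-\beta k/4}\le N^{-1/2-\zeta/8}$. By (1), $\Lambda^{k/2}\le N^{\zeta/16}$ when $D$ is large. The difference is therefore $O(N^{-\zeta/16})$. ∎

## 10 Proof of Lemma 5.2

Put $y_j=W\Sigma_{j+1}\cdots W\Sigma_k\mathbf 1$ for $0\le j\le k$, so that $y_k=\mathbf 1$. Put $y=\Sigma_0y_0$. By (4), layer $h+1+j$ of $x$ equals $\gamma^{k-j}y_j$. A tree vertex in layer $t\le h$, with set $J$ of $D^{h-t}$ leaves below it, has the value
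$$\gamma^{L-t}\,|J|^{-1/2}\sum_{u\in J}y(u).\tag{11}$$

**Step 1: the mean of $y$.** Let $M_j=\operatorname{diag}(\xi_j)\,W\operatorname{diag}(\xi_j')$. These matrices are independent and orthogonal, and
$$y=sM_1\cdots M_k\mathbf 1 .$$
The standard Gaussians $X_j(u)$ and $Y_j(v)$ have covariance $W_{uv}$. Writing the product of sines as a difference of cosines gives
$$\mathbb E[\sin X_j(u)\sin Y_j(v)]=\exp(-1)\sinh W_{uv}.$$
Hence $\mathbb E M_j\mathbf 1=\mu\mathbf 1$, where
$$\mu=\tfrac14\exp(-1)\sqrt D\,\sinh(D^{-1/2})\in[1/11,\,1/2].$$
It follows that $\mathbb Ey=s\mu^k\mathbf 1$.

**Step 2: the covariance of $y$.** Group the coordinates of $M_j\mathbf 1$ by the vertex at which their arcs end. Different groups depend on disjoint sets of Gaussians and rounding coins, so they are independent. Each group has squared norm $D+1$. Thus $\operatorname{Var}(g^TM_j\mathbf 1)\le(D+1)\|g\|_2^2$ for every fixed vector $g$.

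For a unit vector $g$, the sequence $\mu^{k-j}g^TM_1\cdots M_j\mathbf 1$, $0\le j\le k$, is a martingale. Its $j$-th increment has variance at most $\mu^{2(k-j)}(D+1)$, because $M_1\cdots M_{j-1}$ preserves norms. Summing over $j$,
$$\operatorname{Var}(g^Ty)\le2(D+1).\tag{12}$$

**Step 3: moments of order $p$.** The vector $Y_j$ is standard Gaussian and $\varphi$ is odd, so $\xi_j'$ is uniform on $\{\pm1\}^N$. It is also independent of the pairs $(\xi_l,\xi_l')$ with $l>j$. So for $j\ge1$, the vector $a_j$ is uniform and independent of $(a_{j+1},\dots,a_k)$. Hence $(a_1,\dots,a_k)$ is uniform.

Each $y_j(u)$ is a multilinear polynomial of degree at most $k$ in these signs, and its squared coefficients sum to 1. Bonami's inequality [23, Theorem 9.21] bounds the $L^p$ norm of such a polynomial by $(p-1)^{k/2}$. Since $|y(u)|=|y_0(u)|$, we obtain
$$\mathbb E\|y_j\|_p\le p^{k/2}N^{1/p},\qquad\mathbb E\|y-\mathbb Ey\|_p\le2p^{k/2}N^{1/p}.\tag{13}$$

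**Step 4: the main term.** Let $\Gamma=\gamma^L\mu^kD^{h/2}$. Let $\bar x$ equal $\mathbb Ex$ on the tree and zero elsewhere. By (11), each of the $D^t$ coordinates of $\bar x$ in layer $t\le h$ equals $s\Gamma(\gamma\sqrt D)^{-t}$. So $\bar x_i=s\Gamma$, and
$$\|\bar x\|_p\le\Gamma\sum_{t\ge0}D^{-(\sigma-\alpha_1)t}=\frac{\Gamma}{1-D^{\alpha_1-\sigma}}.\tag{14}$$

**Step 5: the error term.** We bound the expected $\ell_p$ norm of each layer of $x-\bar x$.

- A layer outside the tree contributes at most $p^{k/2}N^{1/p}$, by (13).
- For a tree layer with $D^t\le\sqrt N$, bound the $\ell_p$ norm by the $\ell_2$ norm. By (11) and (12), the contribution is $O(\gamma^kN^{1/4})$.
- For a tree layer with $D^t>\sqrt N$, the sets $J$ in (11) are disjoint and have size less than $\sqrt N$. By Hölder's inequality, the norm of the layer is at most $\gamma^k|J|^\sigma\|y-\mathbb Ey\|_p$. By (13), the contribution is at most $2\gamma^kp^{k/2}N^{(1-\sigma)/2}$.

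There are $O(\log N)$ layers, and $1/4\le(1-\sigma)/2$. Therefore
$$\mathbb E\|x-\bar x\|_p=O(\log N)\,p^{k/2}\big(N^{1/p}+\gamma^kN^{(1-\sigma)/2}\big).$$
On the other hand, $\Gamma=\Omega(11^{-k}\gamma^kN^{1/2-\alpha_1})$ and $\gamma^k=\Omega(N^{-(2+\zeta)\alpha_1})$. Dividing,
$$\frac{\mathbb E\|x-\bar x\|_p}{\Gamma}=O(\log N)\,(11\sqrt p)^k\big(N^{(3+\zeta)\alpha_1-\sigma}+N^{\alpha_1-\sigma/2}\big).$$
Both exponents of $N$ are negative and do not depend on $D$. By (1), the right side tends to zero when $D$ is large.

By Markov's inequality, $\|x-\bar x\|_p=o(\Gamma)$ with probability $1-o(1)$. On this event $x_i=(s+o(1))\Gamma$. Take $D$ so large that $1-D^{\alpha_1-\sigma}>\epsilon$. Then (14) gives $s\,x_i>\epsilon\|x\|_p$ for large $N$. Finally, the last layer gives $\|x\|_p\ge N^{1/p}$, so $\Gamma\to\infty$. ∎

## 11 Proof of Theorem 5.6

As before, we may assume that $p$ is finite. Start from the construction of Section 4 with accuracy $1/2$, any admissible $\alpha$, and a fixed sufficiently large $d$. We subdivide each of its steps into a constant number of elementary steps.

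Each map can be written as $Q_t=E_tO_t\Sigma$, where:

- $\Sigma$ is one of the hidden sign matrices, or the identity;
- $O_t$ is a fixed orthogonal matrix that is block diagonal, with blocks of size at most $D+1$;
- the rows of $E_t$ are distinct standard basis vectors.

For a tree layer, complete the row $D^{-1/2}\mathbf 1^T$ to an orthogonal block. For layer $h+1$, take $O_t=I$. For $W$, take the blocks $\mathsf C/\sqrt D$ on the outgoing arcs of each vertex, and let $E_t$ reverse the arcs.

An orthogonal matrix of order at most $D+1$ is the product of a diagonal sign matrix and at most $(D+1)^2$ rotations of coordinate planes. Each such rotation is a product of boundedly many rotations through angles of at most $\eta$. Factor all blocks of $O_t$ in parallel in this way. Insert an identity matrix after every factor of $Q_t$, and add further identities as needed. Then every $Q_t$ is a product of exactly $m$ matrices with orthonormal rows, where $m$ depends only on $D$ and $\eta$.

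Apply (2) to this longer chain, with $\gamma'=\gamma^{1/m}$ in place of $\gamma$. Call the resulting matrix $G'$ and the solution $x'$. By (3),
$$\|G'\|_2\le\lambda:=\frac{2\gamma'}{1+\gamma'^2}<1 .$$

**Rows of $G'$.** The term $I-B^TB$ is now diagonal. It equals 1 at the root and at the coordinates discarded by some $E_t$, and it is zero elsewhere. Each of these special rows has two nonzero entries, with absolute sum $(\gamma'+\gamma'^2)/(1+\gamma'^2)\le1$.

Every other row has one entry from an identity factor, and at most two entries from the factor on its other side. In that factor, the absolute values of these entries sum to at most $1+\eta$. So the row has at most three nonzero entries, with absolute sum at most
$$\frac{(2+\eta)\gamma'}{1+\gamma'^2}\le1+\eta .$$
Each row involves at most one hidden sign, and the absolute values of all entries are fixed.

**The solution.** By (4), $x'$ agrees with $x$ on the original layers. In particular $x'_i=x_i$. A new layer between the original layers $t-1$ and $t$ is obtained from $x^{(t)}$ by a scalar of at most 1 and an orthogonal map with blocks of size at most $D+1$. Its $\ell_p$ norm is thus at most $\sqrt{D+1}\,\|x^{(t)}\|_p$. Hence $\|x'\|_p\le m\sqrt{D+1}\,\|x\|_p$. With $\epsilon=1/(2m\sqrt{D+1})$, Lemma 5.2 gives $s\,x_i'>\epsilon\|x'\|_p$ with probability $1-o(1)$.

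**The query bound.** The new system has at most $m(k+3)N$ coordinates. Given a large $n$, choose $N$ so that $n/2\le m(k+3)N\le n$, and pad with zeros. Let $c=1/(4mD^2)$. Then $cn$ queries reveal at most $kN/D^2$ hidden signs. By Lemma 5.3, the sign of the output equals $s$ with probability at most $1/2+o(1)$. Since every $(\epsilon,p)$-estimate has sign $s$ outside an event of probability $o(1)$, the theorem follows. ∎
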